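\documentclass[lettersize,journal]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amsfonts,amssymb,bm}

\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ev}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Compact and Exponentially Accurate Multi-Period Hull, in the Net Powers, for Set-Point Tracking with One Storage Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
For a lossy storage unit that cannot charge and discharge at once, the convex hull of the squared tracking error is known for one period. Over $T$ periods, the state of charge couples $2^T$ sequences of operating modes. We consider one unit with constant limits and efficiencies and no self-discharge, and study the multi-period hull in the space of the total unweighted error, the net powers, and the final state of charge. We give an explicit linear relaxation that matches this hull up to $\varepsilon$ in the error and exactly in the other coordinates. In normalized units, its size is polynomial in $T$, $\log(1/\varepsilon)$, and the inverse of the round-trip efficiency. One formulation serves every set-point signal. The choice of space is essential: unless $\mathrm{P}=\mathrm{NP}$, no such formulation can be built in polynomial time if the charging and discharging powers, or the errors of the individual periods, are kept separate. The polynomial has a high degree, so the result is structural and does not yet give a practical model.
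\end{abstract}

\section{Introduction}\label{sec:intro}
A convex model of a lossy storage unit can dispose of energy by charging and discharging in the same period, which the device cannot do. Convex hulls limit this error as far as convexity allows. The hull of the feasible set is known for one period~\cite{pozo2023convex,elgersma2024tight}. For a whole horizon, Bakhshi and Ostrowski~\cite{bakhshi2023} give an extended formulation, and Morales~\cite{morales2025polyhedral} derives facets in the original variables. These results settle the case of linear objectives. They do not settle set-point tracking, whose quadratic objective can attain its minimum at an infeasible point of that hull, and whose formulation in the states of charge is in general nonconvex~\cite{taha2024lossy}. Morales~\cite{morales2026soc} therefore convexifies the epigraph of the tracking error and finds that, for one period, its hull is bounded by a parabolic cylinder. He points to the state-of-charge limits as the likely cause of the remaining failures and leaves multi-period hulls open. General methods give large formulations of them. Disjunctive programming~\cite{ceria1999convex} uses $2^T$ copies of the variables, and discretization along the horizon~\cite{bienstock2015lp} has a size that grows as a power of $1/\varepsilon$ for accuracy $\varepsilon$. The compact hull of multi-period quadratic programs with indicators in~\cite{lee2024multi} does not cover bounds on the states.

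This paper shows that the multi-period hull, in the space of the total error, the net powers, and the final state, has a linear relaxation of accuracy $\varepsilon$ and size polynomial in $T$, $\log(1/\varepsilon)$, and the inverse of the round-trip efficiency (Section~\ref{sec:hull}). The storage model is that of~\cite{morales2026soc}, with all its power and state-of-charge limits. The dependence on $\varepsilon$ is of the kind that Ben-Tal and Nemirovski~\cite{bental2001} obtain for second-order cones, although the set here is the hull of exponentially many convex pieces. We also show that the result fails in two natural larger spaces unless $\mathrm{P}=\mathrm{NP}$ (Section~\ref{sec:limits}).

\section{Set-Point Tracking Problem}\label{sec:Formulation}
We use the notation of~\cite{morales2026soc}. A \emph{schedule} consists of discharging powers $p_t^d$, charging powers $p_t^c$, and states of charge $s_t$ that satisfy, for $t=1,\dots,T$,
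\begin{subequations}\label{eq:Pset}
\begin{align}
&0\le p_t^d\le\overline{P}^d,\quad 0\le p_t^c\le\overline{P}^c,\quad p_t^d\,p_t^c=0,\\
&s_t=s_{t-1}+\Delta\big(\eta_cp_t^c-p_t^d/\eta_d\big)\in[\underline{S},\overline{S}].
\end{align}
\end{subequations}
The power limits and the period length $\Delta$ are positive, $\underline{S}<\overline{S}$, the state $s_0\in[\underline{S},\overline{S}]$ is given, and $\eta_c,\eta_d\in(0,1]$. We write $\eta:=\eta_c\eta_d$ for the round-trip efficiency and $p_t:=p_t^d-p_t^c$ for the net power. Given a signal $\bm p^s$, the set-point tracking problem (STP) minimizes $\sum_t(p_t-p_t^s)^2$ over the schedules. Let
\begin{equation}\label{eq:H}
\mathcal{H}:=\conv\Big\{(z,\bm p,s_T):\ z\ge\sum_{t=1}^Tp_t^2,\ \ \eqref{eq:Pset}\text{ holds}\Big\}.
\end{equation}
The shear $z\mapsto z-2\bm p^s\cdot\bm p+\bm p^s\cdot\bm p^s$ maps $\mathcal{H}$ onto the hull of the epigraph of the tracking error. Thus one set covers all signals.

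In the proofs, we measure energy from $\underline{S}$ in units of $\overline{S}-\underline{S}$, and power in units of
\[
P_0:=(\overline{S}-\underline{S})/(\Delta\eta_c).
\]
Set $a:=\overline{P}^c/P_0$, $b:=\overline{P}^d/(\eta P_0)$, and
\[
X_0:=[-b,0],\quad X_1:=[0,a],\quad k_0:=\eta,\quad k_1:=1.
\]
A schedule is then a sequence $s_t\in[0,1]$ whose increments $x_t:=s_t-s_{t-1}$ satisfy $x_t\in X_{u_t}$ for some modes $u_t\in\{0,1\}$. Its net intake $y_t:=-p_t$ equals $k_{u_t}x_t$. In mode $u$, the pair $(s_{t-1},s_t)$ lies in the polygon
\[
\Omega_u:=\{v=(v_1,v_2)\in[0,1]^2:\ v_2-v_1\in X_u\}.
\]

\section{The Convex Hull of the Multi-Period Epigraph}\label{sec:hull}

\begin{theorem}\label{thm:main}
For every unit~\eqref{eq:Pset} and every integer $L\ge1$, there is an explicit linear system, of size polynomial in $T$, $L$, and $1/\eta$, whose projection $\mathcal{R}$ onto $(z,\bm p,s_T)$ satisfies
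\begin{equation}\label{eq:sandwich}
\mathcal{H}\subseteq\mathcal{R}\subseteq\mathcal{H}-(\varepsilon,\bm 0,0),\qquad \varepsilon:=3\,TP_0^2\,4^{-L}.
\end{equation}
For rational data, it can be built in time polynomial in $T$, $L$, $1/\eta$, and the encoding length.
\end{theorem}

Hence, for every signal, a linear program over $\mathcal{R}$ gives the optimal value of the STP within $\varepsilon$. Its solution is an average of schedules whose mean tracking error is within $\varepsilon$ of the optimum. The guarantee also holds inside larger models, such as a network or a market, that see the unit only through $(z,\bm p,s_T)$. Every valid convex model of the unit contains $\mathcal{H}$, so none can improve on $\mathcal{R}$ by more than $\varepsilon$ in $z$.

The idea is the following. For a fixed signal, the near-optimal states cluster around polynomially many points (Section~\ref{sec:few}), so a grid needs to be fine only around those points. They move with the signal, and the formulation cannot know them. We therefore refine the grid everywhere, but record each cell only by its position modulo a prime. For a suitable prime, the relevant cells do not collide with each other. Their collisions with the other cells turn out to be harmless, because the STP has a smooth dual certificate (Sections~\ref{sec:potentials} and~\ref{sec:accuracy}).

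\subsection{The Formulation}\label{sec:lp}
For $k\ge0$, let
\[
\Pi_k:=\big\{e+ia+jb:\ e\in\{0,1,s_0\},\ i,j\in\mathbb{Z},\ |i|+|j|\le k\big\},
\]
and let $\Pi:=\Pi_{2T}$, which has $O(T^2)$ points. Such levels also underlie the network of~\cite{bakhshi2023}. Fix a prime $m$. For $\ell\ge0$, define
\[
h_\ell:=2^{-\ell},\qquad G_\ell:=h_\ell\mathbb{Z}\cup(\Pi+mh_\ell\mathbb{Z}).
\]
The grids $G_\ell$ are nested, and $G_\ell$ has period $mh_\ell$. An \emph{$\ell$-interval} is a closed interval between consecutive points of $G_\ell$. The lines on which $v_1$, $v_2$, or $v_2-v_1$ belongs to $G_\ell$ cut the plane into closed convex polygons, the \emph{$\ell$-cells}. For $\ell\ge1$, each $\ell$-cell lies in a unique $(\ell-1)$-cell, its \emph{parent}. Each $\Omega_u$ is a union of $0$-cells.

Let $J_\ell$ denote piecewise-linear interpolation on $G_\ell$. With $\mathrm{sq}(x):=x^2$, set $e_0:=J_0\,\mathrm{sq}$ and $e_\ell:=J_\ell\,\mathrm{sq}-J_{\ell-1}\,\mathrm{sq}$ for $\ell\ge1$. A shift changes $\mathrm{sq}$ by an affine function, so $e_\ell$ has period $mh_{\ell-1}$ for $\ell\ge1$. This is a variant of the sawtooth expansion of the square~\cite{yarotsky2017,beach2020}.

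The \emph{recorded} cells for mode $u$ are, at level $0$, the $0$-cells in $\Omega_u$ and, at level $\ell\ge1$, the $\ell$-cells in $[0,mh_{\ell-1}]^2$. For each $t$, $u$, $\ell\le L$, and recorded cell $\sigma$, we introduce perspective variables
\begin{equation}\label{eq:persp}
\theta_{tu\ell\sigma}\ge0,\qquad \nu_{tu\ell\sigma}\in\theta_{tu\ell\sigma}\,\sigma\subset\mathbb{R}^2,
\end{equation}
as in flows over convex sets~\cite{marcucci2024}. These constraints are linear. If $g$ assigns to each cell an affine function $g_\sigma(v)=c_\sigma\cdot v+c^0_\sigma$, let
\[
\ev{g}_{tu\ell}:=\sum_{\sigma}\big(c_\sigma\cdot\nu_{tu\ell\sigma}+c^0_\sigma\,\theta_{tu\ell\sigma}\big).
\]
This linear form is nonnegative if each $g_\sigma$ is nonnegative on $\sigma$.

We need two finite-dimensional spaces of test functions. The space $\mathcal{A}_\ell$ consists of the assignments of affine functions to all $\ell$-cells that are invariant under translation by $mh_\ell\mathbb{Z}^2$. No continuity is required, and an $(\ell+1)$-cell inherits the function of its parent. The space $\mathcal{B}_\ell$ consists of the continuous univariate functions that are affine on each $\ell$-interval. Their domain is $[0,1]$ if $\ell=0$; if $\ell\ge1$, it is $\mathbb{R}$ and they must have period $mh_{\ell-1}$.

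The \emph{block} of the prime $m$ consists of~\eqref{eq:persp} and
\begin{subequations}\label{eq:block}
\begin{align}
&\ev{g}_{tu\ell}=\ev{g}_{t,u,\ell+1},\label{eq:levels}\\
&\textstyle\sum_u\ev{\chi(v_2)}_{tu\ell}=\sum_u\ev{\chi(v_1)}_{t+1,u,\ell},\label{eq:periods}\\
&\textstyle\sum_u\ev{\chi(v_1)}_{1u0}=\chi(s_0),\label{eq:initial}\\
&\textstyle y_t=\sum_uk_u\ev{v_2-v_1}_{tu0},\quad s_T=\sum_u\ev{v_2}_{Tu0},\label{eq:output}\\
&\textstyle z\ge\sum_{t,u,\ell}k_u^2\ev{e_\ell(v_2-v_1)}_{tu\ell}-Th_L^2/4.\label{eq:z}
\end{align}
\end{subequations}
Here~\eqref{eq:levels} is imposed for $\ell<L$ and $g$ in a basis of $\mathcal{A}_\ell$, \eqref{eq:periods} for $t<T$, $\ell\le L$, and $\chi$ in a basis of $\mathcal{B}_\ell$, and~\eqref{eq:initial} for $\chi$ in a basis of $\mathcal{B}_0$. The system of Theorem~\ref{thm:main} consists of the blocks of the first $N$ primes, which share only $(z,\bm y,s_T)$, where
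\begin{equation}\label{eq:N}
\begin{aligned}
R&:=\lceil12T/\eta\rceil,\\
N&:=18^3(T+1)T^{12}(L+1)^2R+1.
\end{aligned}
\end{equation}

\begin{proof}[Proof of the size bound and of $\mathcal{H}\subseteq\mathcal{R}$]
The recorded cells of one level are cut out by $O(m+T^2)$ lines, so a block has $O(TL(m+T^2)^2)$ variables and constraints. The $N$th prime is $O(N\log N)$. The total is therefore $O(T^{43}L^7\eta^{-3})$ up to logarithmic factors. For rational data, the cells and the bases are rational and can be listed in polynomial time.

Take a schedule and a prime. For each $t$, choose nested cells, one per level, that lie in $\Omega_{u_t}$ and contain $(s_{t-1},s_t)$. At level $\ell\ge1$, translate the cell and the point by the vector of $mh_{\ell-1}\mathbb{Z}^2$ that makes the cell a recorded one. At every level, give the resulting cell $\theta=1$ in mode $u_t$, let $\nu$ be the resulting point, and set all other variables to zero. By periodicity, each form in~\eqref{eq:block} with $u=u_t$ evaluates its argument at $(s_{t-1},s_t)$ on the chosen cell. This gives~\eqref{eq:levels}--\eqref{eq:output}. Moreover, $\sum_\ell e_\ell(x_t)=J_L\mathrm{sq}(x_t)\le x_t^2+h_L^2/4$, so~\eqref{eq:z} holds whenever $z\ge\sum_ty_t^2$. Since $\mathcal{R}$ is convex, it contains $\mathcal{H}$.
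\end{proof}

To prove the other inclusion, fix $\lambda\in\mathbb{R}$ and $\bm q\in\mathbb{R}^T$ with distinct entries. Define
\[
f_t(x):=(k_ux-q_t)^2+2\lambda x\quad\text{for }x\in X_u,
\]
let $F(\bm s):=\sum_tf_t(x_t)$ be the \emph{cost} of a schedule, and let $F^\star$ be its minimum. We will show that every point of $\mathcal{R}$ satisfies
\begin{equation}\label{eq:goal}
z-2\bm q\cdot\bm y+\bm q\cdot\bm q+2\lambda(s_T-s_0)\ge F^\star-3Th_L^2.
\end{equation}
This suffices. By continuity, \eqref{eq:goal} extends to all $\bm q$. The set $\mathcal{H}$ is the sum of a compact convex set and the ray of increasing $z$, so it is the epigraph of a closed convex function. It is thus the intersection of its nonvertical supporting half-spaces, which are the inequalities~\eqref{eq:goal} without the last term.

\subsection{Near-Optimal States Form Few Clusters}\label{sec:few}
A \emph{segment} over the periods $r+1,\dots,t$ consists of states $s_r,\dots,s_t\in[0,1]$ and modes $u_\tau$ with $x_\tau\in X_{u_\tau}$. Its \emph{counts} are the partial sums $U_\tau:=u_{r+1}+\dots+u_\tau$. It is \emph{efficient} if it has the least cost among the segments with the same end states and, subject to this, the largest $\sum_\tau u_\tau q_\tau$. It has \emph{price} $\mu$ if each $x_\tau$ minimizes $f_\tau(x)+2\mu x$ over $X_{u_\tau}$, that is,
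\begin{equation}\label{eq:price}
x_\tau=\operatorname{proj}_{X_{u_\tau}}\big((k_{u_\tau}q_\tau-\lambda-\mu)/k_{u_\tau}^2\big).
\end{equation}
In each mode, this value is nondecreasing in $q_\tau$ and nonincreasing in $\mu$.

\begin{lemma}\label{lem:order}
Let $(\bm s,\bm u)$ and $(\bm s',\bm u')$ be efficient segments over the periods $r+1,\dots,t$, with prices $\mu\le\mu'$, initial states $s_r\ge s'_r$, and $U_t=U'_t$. Then $U_\tau\le U'_\tau$ for all $\tau$, and $s_t\ge s'_t$.
\end{lemma}

\begin{proof}
Suppose that a segment has $u_i=0$, $u_j=1$, and $q_i>q_j$, with $i$ and $j$ in either order. Exchanging the increments and modes of these periods keeps the end states, changes the cost by $-2(q_i-q_j)(y_j-y_i)\le0$, and increases $\sum_\tau u_\tau q_\tau$. In an efficient segment, such an \emph{improving exchange} must take a state out of $[0,1]$.

Call period $\tau$ a \emph{rise} if $(u_\tau,u'_\tau)=(1,0)$ and a \emph{fall} if $(u_\tau,u'_\tau)=(0,1)$. By~\eqref{eq:price} and the signs of the increments, $x_\tau\ge x'_\tau$ except at falls. Thus $\delta_\tau:=s_\tau-s'_\tau$ can decrease only at falls. Let $i<j$ be periods with no rise or fall strictly between them.

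(a) \emph{If $i$ is a rise and $j$ a fall, then $\delta_{i-1}<0$.} If $q_i>q_j$, the exchange improves the primed segment, and $0\le x'_j\le x_i$ by~\eqref{eq:price}. If $q_i<q_j$, it improves the unprimed one, and $x'_i\le x_j\le0$. In both cases, the new increment of period $i$ lies in $[x'_i,x_i]$. If $\delta_{i-1}\ge0$, summing forward shows that the new states lie in $[s'_\tau,s_\tau]$ for $i\le\tau<j$. The other states are unchanged, which contradicts efficiency.

(b) \emph{If $i$ is a fall and $j$ a rise, then $\delta_j>0$.} If $q_i>q_j$, the exchange improves the unprimed segment, and $x'_j\le x_i\le0$. If $q_i<q_j$, it improves the primed one, and $0\le x'_i\le x_j$. In both cases, the new increment of period $j$ lies in $[x'_j,x_j]$. If $\delta_j\le0$, summing backward shows that the new states lie in $[s_\tau,s'_\tau]$ for $i\le\tau<j$, again a contradiction.

Suppose that $U_\tau>U'_\tau$, and take the first such $\tau$. Since $U_t=U'_t$, there is a first fall $j>\tau$. Let $i\ge\tau$ be the last rise before $j$. By (a), $\delta_{i-1}<0\le\delta_r$, so some fall precedes $i$. Let $i'$ be the last one. Then $i'<\tau$, so $U_{i'}-U'_{i'}\le-1$ and there are at least two rises in $(i',\tau]$. The first of them, $j'<i$, has $\delta_{j'}>0$ by (b). No fall lies between $j'$ and $i$, so $\delta_{i-1}>0$, a contradiction.

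Finally, if there is no fall, then $\delta_t\ge\delta_r\ge0$. Otherwise, the last fall leaves $U-U'$ negative, so a rise follows it, and (b) gives $\delta_t>0$.
\end{proof}

We now cut a schedule where the unit is full or empty, as is done for linear costs in~\cite{bakhshi2023}.

\begin{lemma}\label{lem:growth}
For each $t\in\{1,\dots,T\}$, there is a set $\Gamma_t\subset[0,1]$ that contains $0$ and $1$ and has at most $18T^6$ points, such that every schedule satisfies
\begin{equation}\label{eq:growth}
F(\bm s)\ge F^\star+\frac{\eta^2}{T}\dist(s_t,\Gamma_t)^2.
\end{equation}
\end{lemma}

\begin{proof}
For each attainable value $\zeta$ of $s_t$, select one schedule, with modes, that has the least cost subject to $s_t=\zeta$ and, among those, the largest $\sum_\tau u_\tau q_\tau$. Let $r$ be the last time before $t$ with $s_r\in\{0,1\}$, or $r=0$ if there is none. Let $r'$ be the first such time after $t$. If there is none, set $r'=T$ and call the schedule \emph{open}.

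The left segment, from $r$ to $t$, and the right segment, from $t$ to $r'$, are efficient. With the modes fixed, each solves a convex quadratic program in which the bounds on the intermediate states are inactive. The multiplier of the constraint on the sum of the increments then gives a price. In the open case, the final state is free and its bounds are inactive too, so the right segment has price $0$.

Label $\zeta$ with $(r,s_r)$, with $(r',s_{r'})$ or the word ``open,'' and with the final counts of the two segments. There are at most $2T\cdot2T\cdot2T\cdot T=8T^4$ labels. We claim that, within one label, the count vector of each segment is monotone in $\zeta$.

The left segments share their initial state. By Lemma~\ref{lem:order}, a larger $\zeta$ requires a smaller price, and then the counts are no larger. For right segments that are not open, replace $s$ with $1-s$ and reverse time. This preserves the increments, the bounds, efficiency, and prices, so the same argument applies. Open right segments share their price, and Lemma~\ref{lem:order} applies directly to their initial states. This proves the claim.

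For a segment with $n$ periods and final count $k$, the sum of the counts takes at most $k(n-k)+1\le n^2/4+1$ values. Within a label, the modes on $(r,r']$ therefore change at most $T^2/4$ times as $\zeta$ increases. Grouping the values $\zeta$ by label and by these modes gives at most $16T^6$ classes.

Fix a class and one of its selected schedules. Let $\mathcal{C}$ be the polytope of schedules that have its modes on $(r,r']$, coincide with it up to time $r$, and, unless it is open, coincide with it from time $r'$ on. These outer parts are cheapest ways to reach $s_r$ and to continue from $s_{r'}$. Hence, for every $\zeta$ in the class, $\mathcal{C}$ contains a schedule of least cost subject to $s_t=\zeta$. The function $F-\eta^2\sum_\tau x_\tau^2$ is convex on $\mathcal{C}$. If $\hat{\bm s}$ minimizes $F$ over $\mathcal{C}$, every $\bm s\in\mathcal{C}$ thus satisfies
\[
F(\bm s)\ge F(\hat{\bm s})+\eta^2\sum_\tau(x_\tau-\hat x_\tau)^2\ge F^\star+\frac{\eta^2}{T}(s_t-\hat s_t)^2.
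\]
Let $\Gamma_t$ consist of $0$, $1$, and the point $\hat s_t$ of each class.
\end{proof}

\subsection{A Smooth Dual Certificate}\label{sec:potentials}
Let $\Gamma_0:=\{0,s_0,1\}$. Between consecutive points $\gamma<\gamma'$ of $\Gamma_t$, define
\[
d_t(s):=\frac{(s-\gamma)(\gamma'-s)}{\gamma'-\gamma}.
\]
Then $d_t$ is $1$-Lipschitz, $\frac12\dist(s,\Gamma_t)\le d_t(s)\le\dist(s,\Gamma_t)$, and $d_t^2$ has a $2$-Lipschitz derivative on $[0,1]$. Set
\[
\omega:=\frac{\eta^2}{2T^2},\qquad D_t(v):=\omega\big(d_{t-1}(v_1)^2+d_t(v_2)^2\big).
\]
Averaging~\eqref{eq:growth} over $t$ and using $d_0(s_0)=0$ gives
\begin{equation}\label{eq:margin}
F(\bm s)-\sum_tD_t(s_{t-1},s_t)\ge F^\star.
\end{equation}

The value functions of dynamic programming certify~\eqref{eq:margin}, but their kinks depend on $\bm q$. We replace them with functions whose kinks lie in the fixed set $\Pi$. The argument adapts Ilmanen's insertion lemma, which is used to smooth subsolutions in weak KAM theory~\cite{bernard2010,zavidovique2010}, to power and state limits.

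\begin{lemma}\label{lem:potentials}
There are continuous functions $\varphi_0,\dots,\varphi_T$ on $[0,1]$, each with a $4$-Lipschitz derivative between consecutive points of $\Pi$, such that $\varphi_0(s)=\Lambda|s-s_0|$ for some $\Lambda$, $\varphi_T\equiv F^\star$, and, on $\Omega_0\cup\Omega_1$,
\begin{equation}\label{eq:Y}
Y_t(v):=f_t(v_2-v_1)+\varphi_{t-1}(v_1)-\varphi_t(v_2)\ge D_t(v).
\end{equation}
\end{lemma}

\begin{proof}
Say that a continuous function $g$ on $[0,1]$ has \emph{type} $(K,k)$ if $g(s)-Ks^2$ is concave between consecutive points of $\Pi_k$. We use the standard fact that a continuous function on an interval is concave if, near each interior point, it has a concave majorant that touches it there.

Let $c_t(v):=f_t(v_2-v_1)-D_t(v)$. All minima below are over $v\in\Omega_0\cup\Omega_1$. We claim that, if $g$ has type $(K,k)$ with $K\ge1$, then
\[
\psi(v_2):=\min_{v_1}\,\{g(v_1)+c_t(v)\}
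\]
has type $(K+2\omega,k+1)$. It is continuous, since the minimum is over an interval whose ends are Lipschitz in $v_2$. Let $v_2\notin\Pi_{k+1}$ and let $v_1$ be a minimizer. If $v_2-v_1\notin\{-b,0,a\}$, vary $v_2$ with $v_1$ fixed. Otherwise $v_1\notin\Pi_k$, and we shift both coordinates equally. Either move stays feasible locally and gives a touching majorant of $\psi$ that becomes concave when $(K+2\omega)v_2^2$ is subtracted. This proves the claim. It also holds with the two coordinates interchanged.

Define $W_T:=0$ and $W_{t-1}(v_1):=\min_{v_2}\{c_t(v)+W_t(v_2)\}$. These functions are Lipschitz. Since $1+2\omega T\le2$, they all have type $(2,T)$. By~\eqref{eq:margin}, $W_0(s_0)\ge F^\star$. Let $\Lambda$ be a Lipschitz constant of $W_0$, so that $\varphi_0+W_0\ge F^\star$.

Suppose that $\varphi_{t-1}$ has type $(1+2\omega(t-1),T+t-1)$ and $\varphi_{t-1}+W_{t-1}\ge F^\star$, as is true for $t=1$. Form $\psi$ from $g=\varphi_{t-1}$. It has type $(1+2\omega t,T+t)$, and $\psi+W_t\ge F^\star$. On each interval between consecutive points of $\Pi_{T+t}$, define $\varphi_t(s)+2s^2$ as the convex envelope of $\psi(s)+2s^2$. Then $\varphi_t\le\psi$, with equality at the ends of the intervals, so $\varphi_t$ is continuous. On each interval, $F^\star-W_t(s)+2s^2$ is a convex minorant of $\psi(s)+2s^2$, so $\varphi_t+W_t\ge F^\star$.

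Where $\varphi_t=\psi$, the function $\psi$ is a touching majorant of $\varphi_t$. Elsewhere, $\varphi_t(s)+2s^2$ is locally affine. Hence $\varphi_t$ has the same type as $\psi$, which completes the induction. On each interval, $\varphi_t+2s^2$ is convex and $\varphi_t-2s^2$ is concave, so $\varphi_t$ has a $4$-Lipschitz derivative there.

The inequality $\varphi_t\le\psi$ is~\eqref{eq:Y}. Finally, $\varphi_T\ge F^\star$, and replacing $\varphi_T$ with $F^\star$ preserves~\eqref{eq:Y}.
\end{proof}

We must next approximate the slack $Y_t-D_t$ from below by nonnegative affine functions. The slack need not be convex, and its gradient has no bound independent of $\bm q$. The following lemma needs neither property. Let $\norm{v}:=\max\{|v_1|,|v_2|,|v_2-v_1|\}$. In this norm, an $\ell$-cell has diameter at most $h_\ell$.

\begin{lemma}\label{lem:affine}
Let $\sigma$ be a cell of diameter at most $h$. Let $\Phi\ge0$ be continuously differentiable on $\sigma$, with $|(\nabla\Phi(v)-\nabla\Phi(v'))\cdot w|\le\rho\norm{w}$ for all $v,v'\in\sigma$ and $w\in\mathbb{R}^2$. Then some affine function $A$ satisfies $0\le A\le\Phi\le A+4\rho h$ on $\sigma$.
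\end{lemma}

\begin{proof}
Let $v^\circ$ minimize $\Phi$ on $\sigma$. For $v,v'\in\sigma$,
\begin{equation}\label{eq:taylor}
|\Phi(v)-\Phi(v')-\nabla\Phi(v^\circ)\cdot(v-v')|\le\rho\norm{v-v'}.
\end{equation}
The cell is defined by bounds on $v_1$, $v_2$, and $v_2-v_1$. By the optimality conditions and Carath\'eodory's theorem, $\nabla\Phi(v^\circ)=\alpha_1\nabla g_1+\alpha_2\nabla g_2$ with $\alpha_1\ge\alpha_2\ge0$. Here $g_i$ is the slack of a bound that is active at $v^\circ$, or $g_i=0$ if $\alpha_i=0$, and the two gradients are independent if $\alpha_2>0$. On $\sigma$, $0\le g_i\le h$.

If $\alpha_2>\rho$, take $A:=\Phi(v^\circ)+\sum_i(\alpha_i-\rho)g_i$. Each of the three linear forms is the sum or difference of the other two, so $\norm{v-v^\circ}\le g_1(v)+g_2(v)$. Then~\eqref{eq:taylor} gives $A\le\Phi\le A+3\rho h$.

If $\alpha_2\le\rho$, take $A:=\Phi(v^\circ)+\max\{\alpha_1-2\rho,0\}\,g_1$. Again~\eqref{eq:taylor} gives $\Phi\le A+4\rho h$, and $A\le\Phi$ is clear if $\alpha_1\le2\rho$. Otherwise, for $v\in\sigma$, we find below a point $v'\in\sigma$ with $g_1(v')=0$ and $\norm{v-v'}\le g_1(v)$. By~\eqref{eq:taylor},
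\[
\Phi(v)\ge\Phi(v')+(\alpha_1-\alpha_2-\rho)\,g_1(v)\ge A(v).
\]

To find $v'$, represent a point $v$ by any triple $(c,c+v_1,c+v_2)$. The norm is the largest entry minus the smallest. The triples of $\sigma$ are defined by bounds on differences of entries, so they are closed under entrywise minima and maxima. Write $g_1=\text{const}-(w_i-w_j)$ on triples $w$, and represent $v$ and $v^\circ$ by $w$ and $w^\circ$ with $w_j=w^\circ_j$. Then $w^\circ_i=w_i+g_1(v)$, and the triple $\max\{w,\min\{w^\circ,w+g_1(v)\bm 1\}\}$ represents a suitable $v'$.
\end{proof}

\subsection{Accuracy of the Formulation}\label{sec:accuracy}
We now fit the certificate into one block. Choosing a prime that avoids collisions is a standard device in hashing~\cite{fredman1984}, and hashed grids at several resolutions are used for function approximation in~\cite{muller2022}. Here we also need the certificate to remain valid on the cells that do collide.

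\begin{proof}[Proof of~\eqref{eq:goal}]
\emph{Step 1: choice of the prime.} Call an $\ell$-interval in $[0,1]$ \emph{near} at time $t$ if $d_t\le Rh_\ell$ at one of its points. Then $d_t\le(R+1)h_\ell$ on all of it. All $0$-intervals in $[0,1]$ are near, and a near $\ell$-interval lies in a near $(\ell-1)$-interval. We claim that one of the first $N$ primes has the following property.
\begin{itemize}
\item[($*$)] For $0\le t\le T$ and $0\le\ell\le L$, no two distinct points of the union of the near $\ell$-intervals at time $t$ differ by a multiple of $mh_{\ell+1}$.
\end{itemize}
Suppose that two such points differ by $nh_{\ell+1}$, where $m$ divides $n\ne0$. Each is within $4(R+1)h_{\ell+1}$ of $\Gamma_t$. Thus $n$ is within $8(R+1)$ of $(\gamma-\gamma')/h_{\ell+1}$ for some $\gamma,\gamma'\in\Gamma_t$. As $16R+17\le18R$, this confines $n$ to a set of at most $(T+1)(L+1)(18T^6)^2\,18R$ integers, which does not depend on $m$. Also $|n|\le2^{L+1}$, so $n$ has at most $L+1$ prime factors. By~\eqref{eq:N}, fewer than $N$ primes fail. We work in the block of a prime with property ($*$).

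\emph{Step 2: periodic versions of the $\varphi_t$.} Let $\varphi_t^0:=J_0\varphi_t$. For $\ell\ge1$, let $\varphi_t^\ell$ equal $J_\ell\varphi_t-J_{\ell-1}\varphi_t$ on the near $(\ell-1)$-intervals at time $t$. Extend it to their translates with period $mh_{\ell-1}$, and set it to zero elsewhere. This is consistent by ($*$). The function vanishes on $G_{\ell-1}$, so it is continuous and belongs to $\mathcal{B}_\ell$. Note that $\varphi_0^\ell=\varphi_T^\ell=0$ for $\ell\ge1$.

For given $t$ and $u$, define on $\Omega_u$
\[
Y^\ell(v):=J_\ell f_t(v_2-v_1)+J_\ell\varphi_{t-1}(v_1)-J_\ell\varphi_t(v_2).
\]
Let $E^0:=Y^0$ and, on the whole plane for $\ell\ge1$,
\[
E^\ell(v):=k_u^2e_\ell(v_2-v_1)+\varphi_{t-1}^\ell(v_1)-\varphi_t^\ell(v_2).
\]
We suppress their dependence on $t$ and $u$. Both are affine on each $\ell$-cell. Interpolating a function with a $K$-Lipschitz derivative over a length $h$ has error at most $Kh^2/8$. Therefore
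\begin{equation}\label{eq:bounds}
|Y^\ell-Y_t|\le2h_\ell^2\quad(\ell\ge0),\qquad|E^\ell|\le5h_\ell^2\quad(\ell\ge1).
\end{equation}
When we sum $\ev{E^\ell}_{tu\ell}$ over $t$, $u$, and $\ell$, the terms in $\varphi_1,\dots,\varphi_{T-1}$ cancel by~\eqref{eq:periods}. Constraints~\eqref{eq:periods}--\eqref{eq:output} also give $\sum_u\ev{1}_{tu0}=1$ and $\sum_{t,u}\ev{v_2-v_1}_{tu0}=s_T-s_0$. Using $\varphi_0(s_0)=0$, $\varphi_T=F^\star$, and~\eqref{eq:z}, we obtain
\begin{multline}\label{eq:sum}
\sum_{t,u,\ell}\ev{E^\ell}_{tu\ell}\le z+Th_L^2/4-2\bm q\cdot\bm y+\bm q\cdot\bm q\\
+2\lambda(s_T-s_0)-F^\star.
\end{multline}
It remains to bound the left side from below.

\emph{Step 3: affine minorants.} Fix $t$ and $u$. Each $\ell$-cell in $\Omega_u$ lies in a unique product $I\times I'$ of $\ell$-intervals. Call the cell \emph{near} if $I$ is near at time $t-1$ and $I'$ is near at time $t$. All $0$-cells in $\Omega_u$ are near, and parents of near cells are near. Let $B:=\omega R^2\ge72$. On a near $\ell$-cell, $D_t\le2\omega(R+1)^2h_\ell^2\le3Bh_\ell^2$. On any other $\ell$-cell in $\Omega_u$, $D_t\ge Bh_\ell^2$.

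By induction on $\ell$, we give each near $\ell$-cell $\sigma$, with parent $\pi$, an affine function $A_\sigma$ such that
\begin{equation}\label{eq:A}
A_\pi\le A_\sigma\le Y_t-D_t\le A_\sigma+48h_\ell^2\quad\text{on }\sigma,
\end{equation}
where $A_\pi:=0$ if $\ell=0$. Indeed, $\Phi:=Y_t-D_t-A_\pi$ is nonnegative on $\sigma$, by~\eqref{eq:Y} or by the previous level. It is a sum of functions of $v_2-v_1$, $v_1$, and $v_2$ whose derivatives have Lipschitz constants at most $2$, $5$, and $5$. Apply Lemma~\ref{lem:affine} with $\rho=12h_\ell$ and add $A_\pi$ to the result.

Define $M^\ell\in\mathcal{A}_\ell$ as follows. On a near $\ell$-cell $\sigma$, let $M^\ell:=Y^\ell-A_\sigma$, and copy this function to the translates of $\sigma$ by $mh_\ell\mathbb{Z}^2$. This is consistent by ($*$). On all other $\ell$-cells, let $M^\ell:=(B-2)h_\ell^2$. By~\eqref{eq:bounds} and~\eqref{eq:A}, on every cell,
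\begin{equation}\label{eq:M}
-2h_\ell^2\le M^\ell\le(3B+50)h_\ell^2.
\end{equation}

\emph{Step 4: comparison of consecutive levels.} On a $0$-cell $\sigma\subseteq\Omega_u$, we have $E^0-M^0=A_\sigma\ge0$. We claim that, for $1\le\ell\le L$ and on every $\ell$-cell $\sigma$,
\begin{equation}\label{eq:step}
E^\ell+M^{\ell-1}-M^\ell\ge0.
\end{equation}
Let $\pi$ be the parent of $\sigma$. If no translate of $\pi$ by $mh_{\ell-1}\mathbb{Z}^2$ is near, then $M^{\ell-1}=4(B-2)h_\ell^2$ on $\pi$. By~\eqref{eq:bounds} and~\eqref{eq:M}, the left side of~\eqref{eq:step} is at least
\[
\big(-5+4(B-2)-3B-50\big)h_\ell^2=(B-63)h_\ell^2\ge0.
\]
This covers the case in which $\sigma$ collides with a near cell although its parent does not.

Otherwise, we may assume that $\pi$ itself is near, because all three terms are invariant under $mh_{\ell-1}\mathbb{Z}^2$. On $\pi$ we have $E^\ell=Y^\ell-Y^{\ell-1}$, so the left side equals $Y^\ell-A_\pi-M^\ell$. If $\sigma$ is near, this is $A_\sigma-A_\pi\ge0$. If not, $\sigma$ is not a translate of a near cell by $mh_\ell\mathbb{Z}^2$ either: both cells would have near parents, against ($*$) at level $\ell-1$. Hence $M^\ell=(B-2)h_\ell^2$ on $\sigma$, while
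\[
Y^\ell-A_\pi\ge Y^\ell-Y_t+D_t\ge(B-2)h_\ell^2.
\]
This proves~\eqref{eq:step}.

Apply $\ev{\cdot}_{tu\ell}$ to the inequality of level $\ell$ and add over the levels. By~\eqref{eq:levels}, the sum telescopes and $\ev{1}_{tu\ell}$ does not depend on $\ell$. With~\eqref{eq:M},
\[
\sum_{\ell=0}^L\ev{E^\ell}_{tu\ell}\ge\ev{M^L}_{tuL}\ge-2h_L^2\ev{1}_{tu0}.
\]
The left side of~\eqref{eq:sum} is thus at least $-2Th_L^2$. This gives~\eqref{eq:goal} and, in the original units, Theorem~\ref{thm:main}.
\end{proof}

\section{Hulls in Larger Spaces}\label{sec:limits}
The single-period hull of~\cite{morales2026soc} is written in $(z_t,p_t^d,p_t^c)$, so it is natural to ask whether Theorem~\ref{thm:main} can keep these variables. Let $\mathcal{H}'$ be the analog of~\eqref{eq:H} in the space $(z,\bm p^d,\bm p^c,s_T)$. Let $\mathcal{H}''$ be its analog in the space $(\bm z,\bm p,s_T)$, with $z_t\ge p_t^2$ for each $t$.

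\begin{proposition}\label{prop:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm polynomial in $T$, $L$, and the encoding length builds linear systems that satisfy~\eqref{eq:sandwich} for $\mathcal{H}'$, or for $\mathcal{H}''$ with error $\varepsilon$ in each $z_t$. This holds even for $\eta=1/2$.
\end{proposition}

\begin{proof}
We reduce from \textsc{Subset Sum}, which is NP-complete~\cite{garey1979}. Take positive integers $\beta_1,\dots,\beta_n$ with sum $C$ and an integer target $V\in[0,C]$. Set $T=n+1$, $\Delta=\eta_d=1$, $\eta_c=1/2$, and
\[
\beta_T=\overline{P}^d=\overline{P}^c=4C,\quad \underline{S}=0,\quad s_0=C,\quad \overline{S}=2C+\tfrac32V.
\]
For weights $w_t\ge1$, consider the nonnegative objective
\[
\Psi:=\sum_tw_t\big(|p_t|-\beta_t\big)^2+\overline{S}-s_T.
\]
Suppose that a subset has sum $V$. Charge at power $\beta_t$ in its periods and in period $T$, and discharge at power $\beta_t$ in the others. The states before $T$ lie in $[0,3C/2]$ and $s_T=\overline{S}$, so $\Psi=0$.

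Suppose that no subset has sum $V$. For any modes, the powers $\beta_t$ would lead to a final state at distance at least $3/2$ from $\overline{S}$. Every schedule therefore has $\overline{S}-s_T\ge3/2-\sum_t\big||p_t|-\beta_t\big|$. Either the last sum is at least $1$, or $\overline{S}-s_T\ge1/2$. In both cases, $\Psi\ge1/T$.

With $w_t=1$, the objective is affine in $\sum_tp_t^2$, $\bm p^d$, $\bm p^c$, and $s_T$, because $|p_t|=p_t^d+p_t^c$. With $w_t=\beta_T/\beta_t$, it is affine in the $p_t^2$, $\bm p$, and $s_T$, because $\sum_t|p_t|=4(s_0-s_T)-3\sum_tp_t$. A linear program over the assumed relaxation of $\mathcal{H}'$ or $\mathcal{H}''$, respectively, would give $\min\Psi$ within $\varepsilon\sum_tw_t$. This is less than $1/T$ for some $L=O(\log(TC))$, which decides the instance.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For one lossy unit with constant parameters and no self-discharge, the multi-period hull of the total tracking error, in the net powers and the final state, has a linear relaxation of accuracy $\varepsilon$ and size polynomial in $T$, $\log(1/\varepsilon)$, and $1/\eta$. A single compact convex model can therefore capture the coupling through the state of charge for all signals at once. With separate charging and discharging powers, or one error variable per period, optimizing over the hull to that accuracy is NP-hard. Two questions remain open. Our size bound is far too large for computation, and we do not know how much it can be reduced. We also do not know whether $\mathcal{H}$ has an exact conic formulation of polynomial size.

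\end{document}
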